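\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Yobs}{Y^{\mathrm{obs}}}
\DeclareMathOperator{\sech}{sech}
\newcommand{\example}[1]{\medskip\noindent\textbf{#1.}}

\title{The Price of Incentive Compatibility in\\ Two-Agent Finite-Population Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two self-interested agents each choose a version of a treatment, and a randomized experiment, whose assignment they do not see, declares one of them the winner. Toulis, Parkes, Pfeffer and Zou asked for designs in which each agent prefers its best version, and worked with parametric outcome models. We study their problem for a fixed population of $m$ units with arbitrary potential outcomes in $[0,1]$. A design has \emph{distortion} $\delta$ if no agent can ever raise its chance of winning by lowering its performance by $\delta$ or more.

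With zero distortion, no design does essentially better in the worst case than an experiment on one unit. For positive distortion and no interference, we determine the optimal probability of selecting an agent that is worse by $\Delta$. As $m\to\infty$ and $\Delta\to0$ it is $R^{1+o(1)}$, where
\[
R=\tfrac12\Pr\big(\Delta\sqrt m+B_t+\delta\sqrt m\,\lfloor t\rfloor\le 0\text{ for some }t\ge0\big)
\]
and $B$ is Brownian motion. One design attains this for all such $\Delta$. Under arbitrary neighborhood interference on a known network, we show that the least distortion compatible with error $\varepsilon$ is $\Theta(V\log(1/\varepsilon)/\Delta)$. This holds when $\Delta$ and $\varepsilon$ are below absolute constants and $m$ exceeds a fixed polynomial in the degree, $1/\Delta$ and $\log(1/\varepsilon)$. The network parameter $V$ measures the part of the randomization variance that cannot be estimated, and a semidefinite program computes it within a constant factor.
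\end{abstract}

\section{Introduction}

A randomized experiment can compare two treatments without a model for the outcomes. Each unit has a fixed potential outcome under each treatment, the experimenter flips coins, and the difference in means is unbiased. This argument goes back to Neyman \cite{neyman}, who also noticed its limit. The variance of the estimate depends on how the two potential outcomes of a unit are related. No unit reveals both, so the variance cannot be estimated consistently. In ordinary practice this is a minor problem, because one can report an upper bound \cite{agl}.

It is a more serious problem when the treatments are chosen by parties who want to win. Suppose that a firm splits its customers between two advertising vendors and promises a contract to the one that sells more. A vendor that expects to lose would like the comparison to be noisy, and a vendor that expects to win would like it to be precise. Each can influence the noise by deciding whether its campaign appeals to the same customers as its rival's or to different ones. Each may give up sales to do so, and the firm cannot tell from the data that this has happened.

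Toulis, Parkes, Pfeffer and Zou \cite{tppz} introduced \emph{incentive-compatible experimental design} to study such games. They ask that the \emph{natural action} of each agent, which is the version that performs best without competition, be a dominant strategy. Their approach is to estimate performance and then stabilize the variance of the estimate. They give asymptotic sufficient conditions, and apply them to Normal and Poisson outcomes with a known form of interference. Their paper leaves open the randomization-based setting, interference between units, and the question of how powerful an incentive-compatible design can be.\footnote{Risk taking is known to impair selection in contests \cite{hk,fn}. Incentives and accuracy have also been studied together in forecasting competitions \cite{elf,fgtw}. There every contestant is scored on every event, so no counterfactual is missing.}

We address these three questions for two agents. The cost of incentives turns out to be set by the part of the variance that cannot be estimated, and therefore cannot be stabilized.

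\subsection{Results}

Throughout, there are $m$ units with fixed potential outcomes in $[0,1]$. The agents act without seeing the assignment, and exactly one of them wins. A design is \emph{$\delta$-incentive-compatible} if an action that performs better by at least $\delta$ always wins at least as often, whatever the action sets are and whatever the rival does. Its \emph{error at gap $\Delta$} is the largest probability that an agent who is better by at least $\Delta$ loses.

Exact incentive compatibility is too strong in this setting. For $\delta=0$ the error is at least $\frac12-\frac{1}{2\lfloor1/\Delta\rfloor}$, however large $m$ is (Proposition~\ref{prop:exact}). The question is therefore how error trades off against distortion.

Our first main result determines this trade-off without interference, as $m\to\infty$ and $\Delta\to0$ (Theorem~\ref{thm:main}). The optimal error is given by the ruin probability of a gambler who starts with fortune $m\Delta$, makes fair unit bets, and receives a bonus $m\delta$ after every $m$ bets. The lower bound covers all assignment rules and all score functions. It has two simple consequences in this limit.
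\begin{itemize}
\item When $\delta=o(\Delta)$, a fixed error $\varepsilon<1/2$ takes $(1+o(1))\log(1/(2\varepsilon))/(2\delta\Delta)$ units. Without incentives, order $1/\Delta^2$ units suffice.
\item When $m\Delta^2\to\infty$ and $\delta/\Delta$ converges, incentives leave the optimal error exponent unchanged if and only if the limit of $\delta/\Delta$ is at least $\sqrt2-1$.
\end{itemize}

Our second main result allows strategic interference on a known network (Theorem~\ref{thm:network}). A unit whose neighborhood is shared between the agents may respond to their actions in any way. We define a parameter $V$ of the network and show that the least distortion compatible with error $\varepsilon$ is $V\log(1/\varepsilon)/\Delta$, up to absolute constants. The theorem requires $\Delta$ and $\varepsilon$ to be below absolute constants, and $m\ge CD^{12}\log^2(1/\varepsilon)/\Delta^2$, where each neighborhood meets at most $D$ neighborhoods. The parameter $V$ can be much smaller than the spectral bound on the variance in \cite{kpdh}. On good $d$-regular expanders that bound has order $d^2/m$, while $V$ has order $d/m$.

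That added noise can help incentives is a known idea. It appears in differentially private mechanism design \cite{mt} and in forecasting competitions \cite{fgtw}. Closest to our use of it, Pomatto et al.\ \cite{pst} and Mu et al.\ \cite{mpst} show that heavy-tailed background noise makes a gamble with a higher mean stochastically dominant. Our contribution is to find what every experiment must pay, whether or not it adds noise, and to give designs that pay no more.

\section{Preliminaries}

We follow the terminology of \cite{tppz}, with a fixed population in place of a distribution of outcomes.

\subsection{Treatment assignment and treatment selection game}

The units are $u\in\{1,\dots,m\}$ and the agents are $i\in\{1,2\}$. An assignment is a vector $\Z\in\{1,2\}^m$. Agent $i$ selects an action $A_i$ from a set $\mathcal A_i$ that the experimenter does not know, and $\A=(A_1,A_2)$. The agents know the design but do not see $\Z$.\footnote{In \cite{tppz} the agents move after the assignment. With heterogeneous units the assignment has to be concealed, since an agent who saw it could neglect its rival's units at no cost.}

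\subsection{Outcomes and performance}

Unit $u$ has a nonrandom potential outcome $Y_u(\Z,\A)\in[0,1]$. It also has a known neighborhood $N(u)$, which contains $u$.

\begin{assumption}\label{as:nbhd}
Each action $\alpha$ has a vector $y(\alpha)\in[0,1]^m$ such that $Y_u(\Z,\A)=y_u(A_i)$ whenever all of $N(u)$ is assigned to agent $i$.
\end{assumption}

Nothing is assumed about units with mixed neighborhoods, so free-riding and sabotage are both allowed. \emph{No interference} means that $N(u)=\{u\}$ for all $u$. An \emph{environment} consists of two action sets and potential outcomes that satisfy Assumption~\ref{as:nbhd}. The \emph{performance} of an action is its average outcome without competition,
\[
\chi(\alpha)=\frac1m\sum_u y_u(\alpha).
\]
A \emph{natural action} of agent $i$ maximizes $\chi$ over $\mathcal A_i$, and the maximum is the agent's \emph{quality}.

\subsection{Incentive-compatible experiment designs}

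A \emph{design} is a pair $(\psi,\phi)$. It draws $\Z$ from the distribution $\psi$, observes the vector $\Yobs$ of outcomes, and declares agent 1 the winner with probability $\phi(\Z,\Yobs)$, where $\phi$ is measurable. Otherwise agent 2 wins. Any further randomness of the experimenter can be averaged into $\phi$. We write $P_i(\A)$ for the probability that agent $i$ wins.

\begin{definition}
Let $\delta\ge0$. A design is \emph{$\delta$-incentive-compatible ($\delta$-IC)}, or has \emph{distortion} $\delta$, if in every environment, for both agents $i$ and all actions $\alpha,\alpha',A_{-i}$,
\[
\chi(\alpha)\ge\chi(\alpha')+\delta\quad\Longrightarrow\quad P_i(\alpha,A_{-i})\ge P_i(\alpha',A_{-i}).
\]
\end{definition}

An action set may consist of just $\alpha$ and $\alpha'$. So the definition says exactly that a natural action is always at least as good as any action that falls short of it by $\delta$ or more. For $\delta=0$ it is the requirement of \cite{tppz} that natural actions be dominant.

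\begin{definition}
Let $0<\Delta\le1$. The \emph{error} of a design \emph{at gap $\Delta$} is the supremum of $1-P_i(\A)$ over all environments, agents $i$ and profiles with $\chi(A_i)\ge\chi(A_{-i})+\Delta$.
\end{definition}

Action sets may be singletons, so this is also the worst-case error under natural actions when the qualities differ by at least $\Delta$. If both agents play within $\delta$ of their quality, the gap shrinks by at most $\delta$.

\example{Example 1(a)} Suppose there is no interference, and assign the units by independent fair coins. Put $\sigma_u=1$ if $Z_u=1$ and $\sigma_u=-1$ otherwise. Write $y=y(A_1)$ and $y'=y(A_2)$. The observed margin of agent 1 is
\begin{equation}\label{eq:T}
T=\sum_u\sigma_u(2\Yobs_u-1)=m\big(\chi(A_1)-\chi(A_2)\big)+\sum_u\sigma_uc_u,\qquad c_u=y_u+y'_u-1.
\end{equation}
Let agent 1 win when $T>0$, and let $y'$ be the indicator of half of the units. If agent 1 plays $y=(1-2/\sqrt m)(\ones-y')$, then $T$ has mean $-\sqrt m$ and variance $2$, and its chance of winning tends to zero. If it plays $y=(1-2\theta/\sqrt m)\,y'$ for a fixed $\theta>1$, it trails by $\theta$ times as much. But now $T$ has variance about $m$, and its chance of winning tends to $\Phi(-\theta)>0$, where $\Phi$ is the normal distribution function. Agent 1 prefers the worse action.

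\section{Theory of exact incentive compatibility}

The \emph{one-unit design} assigns all units to a random agent and looks at one random unit $u$. That agent wins with probability $\Yobs_u$. Then $P_1(\A)=\frac12+\frac12(\chi(A_1)-\chi(A_2))$, so the design is $0$-IC and has error $(1-\Delta)/2$. Looking at more units is essentially of no use.

\begin{proposition}\label{prop:exact}
For every $m$ and all neighborhoods, every $0$-IC design has error at least $\frac12-\frac1{2\lfloor1/\Delta\rfloor}$ at gap $\Delta$. In particular, the one-unit design is optimal when $1/\Delta$ is an integer.
\end{proposition}

The reason is that no unit is seen under both agents. This forces the winning probability to be additive in the two performances, and an additive function cannot approximate a comparison. All proofs are in Appendix~\ref{app:proofs}.

Mixing any $\delta$-IC design with the one-unit design, with arbitrarily small weight, makes its incentives strict for $\delta>0$. So nothing below depends on how agents break ties.

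\section{Incentive-compatible experiments without interference}

In this section $N(u)=\{u\}$. Let $e_m(\Delta,\delta)$ be the infimum of the error at gap $\Delta$ over all $\delta$-IC designs. For a standard Brownian motion $B$, define
\[
R(\mu,\beta)=\tfrac12\Pr\big(\mu+B_t+\beta\lfloor t\rfloor\le0\text{ for some }t\ge0\big).
\]

\begin{theorem}\label{thm:main}
Suppose there is no interference. Let $m\to\infty$, let $\Delta=\Delta_m>0$ tend to zero, and let $\delta=\delta_m\ge0$ be any sequence. Then
\[
e_m(\Delta,\delta)=R\big(\Delta\sqrt m,\ \delta\sqrt m\big)^{1+o(1)}.
\]
The upper bound is attained by the ruin design of Section~\ref{sec:ruin}, which does not depend on $\Delta$.
\end{theorem}

Since $R\le1/2$, the theorem gives the limiting error when $R$ stays away from zero, and the exact exponent when $R\to0$. For $\delta>1$ the incentive constraint is empty, so the theorem also covers ordinary experiments.

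\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] If $\delta=o(\Delta)$, then $e_m(\Delta,\delta)=\big(\frac12e^{-2m\delta\Delta}\big)^{1+o(1)}$.
\item[(b)] If $m\Delta^2\to\infty$ and $\delta/\Delta\to\kappa\in(0,\infty)$, then
\[
-\frac{\log e_m(\Delta,\delta)}{m\Delta^2}\longrightarrow\min_{k\in\{1,2,\dots\}}\frac{(1+(k-1)\kappa)^2}{2k}.
\]
This equals the unconstrained value $1/2$ if and only if $\kappa\ge\sqrt2-1$.
\end{enumerate}
\end{corollary}

The expression in (a) is the error of an experimenter who knows both performances but must add Laplace noise of scale $1/(2m\delta)$ to their difference.

\subsection{An optimal design}\label{sec:ruin}

Let $S_j$ be a simple random walk started at zero. A gambler starts with an integer fortune $x\ge1$ and plays rounds of $M$ fair unit bets. Between rounds the gambler receives an integer bonus $r\ge0$. Thus, if bet $j$ lies in round $k$, the fortune after it is $x+(k-1)r+S_j$. Let $\rho_K(M,x,r)$ be the probability that the fortune reaches zero in the first $K$ rounds, and let $\rho=\rho_\infty$. For $x\le0$ set $\rho=1$.

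\begin{definition}[Ruin design]
Let $r=\max\{\lfloor m\delta\rfloor-1,0\}$. Let $h$ be the odd function that is linear between consecutive integers and has $h(j)=1-\rho(m,j+r,r)$ for integers $j\ge1$. Assign the units by fair coins, compute $T$ from Eq.~\eqref{eq:T}, and let agent 1 win with probability $(1+h(T))/2$.
\end{definition}

In words, the experiment is followed by infinitely many simulated rounds of pure noise, and the leader receives a bonus before each one. If the lead is ever erased, a coin decides. Otherwise the leader wins.\footnote{Fair-coin assignment and the transformed outcomes in Eq.~\eqref{eq:T} also arise in the minimax theory of estimation without incentives; see Sudijono et al.\ \cite{sdt}.}

\begin{theorem}\label{thm:upper}
Without interference, for all $m$ and $\delta$, the ruin design is $\delta$-IC. Its error at every gap $\Delta$ is at most $\frac12\rho(m,\lfloor m\Delta\rfloor-1,r)$.
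\end{theorem}

\example{Example 1(b)} Under the ruin design, agent 1 of Example 1(a) can still add noise to $T$ by imitating its rival. At best this is like giving the gambler one more round to survive. Falling behind by a further $\delta$ hands the leader one more bonus, which cancels the gain.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Suppose there is no interference. Let $x\ge m\Delta$, $r\ge m\delta$ and $K\ge1$ be integers, let $M<m$ be a positive even integer, and put $L=(m-M)/2$. If $x+(K-1)r\le L/4$, then
\[
e_m(\Delta,\delta)\ge\tfrac12\rho_K(M,x,r)-3\exp\Big(-\frac{L^2}{32Km}\Big).
\]
\end{theorem}

The proof alternates two steps. Give each of $M$ units a random bit as its outcome under agent 1. Under agent 2, give it either the same bit or the opposite bit. These are the two extreme couplings that also underlie the variance bounds in \cite{agl}. No experiment can tell them apart, but the second moves the true margin by a random walk of $M$ steps. Incentive compatibility then lets us return to the first coupling at the price of one bonus. Repeating the two steps produces the gambler's walk.

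\section{Incentive-compatible experiments with interference}

Write $u\sim v$ if $N(u)\cap N(v)\ne\emptyset$. Then no assignment gives all of $N(u)$ to one agent and all of $N(v)$ to the other. This relation is the conflict graph of Kandiros et al.\ \cite{kpdh}, with loops. It is known to determine the minimax risk of estimation \cite{khs}. Let $D=\max_u|\{v:v\sim u\}|$. For an $m\times m$ matrix $E$, let $\|E\|=\max\{a^\top Eb:a,b\in[-1,1]^m\}$.

\begin{definition}
The \emph{hidden variance} of the network is
\[
V=\frac1{m^2}\min\big\{\|E\|:\ E_{uv}=1\text{ whenever }u\sim v\big\}.
\]
\end{definition}

Taking $E$ to be the indicator of $\sim$ gives $V\le D/m$. Taking $a=b$ to be uniformly random signs gives $V\ge1/m$. By Grothendieck's inequality, the semidefinite relaxation of $\|E\|$ exceeds it by a factor of less than $1.79$ \cite{krivine,an}. So a semidefinite program computes $V$ within that factor.

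Let $\delta^*(\Delta,\varepsilon)$ be the infimum of all $\delta$ for which some $\delta$-IC design has error at most $\varepsilon$ at gap $\Delta$.

\begin{theorem}\label{thm:network}
There are absolute constants $C$ and $\varepsilon_0>0$ with the following property. For all neighborhoods, all $0<\Delta\le1/128$ and all $0<\varepsilon\le\varepsilon_0$ such that
\begin{equation}\label{eq:size}
m\ge C\,D^{12}\,\frac{\log^2(1/\varepsilon)}{\Delta^2},
\end{equation}
we have
\[
\frac1{6400\pi}\cdot\frac{V\log(1/\varepsilon)}{\Delta}\ \le\ \delta^*(\Delta,\varepsilon)\ \le\ 16\cdot\frac{V\log(2/\varepsilon)}{\Delta}.
\]
\end{theorem}

We have not optimized the constants or the power of $D$.

\subsection{Stabilizing the variance that can be seen}

The design starts from an unbiased Horvitz--Thompson estimate of $\chi(A_1)-\chi(A_2)$. The variance of this estimate contains the term $2m^{-2}\sum_{u\sim v}y_uy'_v$, in which no product can be observed. Products with $u\not\sim v$ can be observed, and we may add any combination of them. So the variance can be estimated without bias up to a remainder $2m^{-2}y^\top Ey'$, which is at most $2V$ in absolute value for the best $E$.\footnote{Harshaw et al.\ \cite{hms} also optimize over observable quadratic forms, in order to find conservative variance bounds. Here the remainder may have either sign and is minimized uniformly.}

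The design then adds noise whose variance is a constant minus this estimate. An agent who makes the experiment noisier in a visible way receives correspondingly less added noise. This is the variance stabilization of \cite{tppz}, carried out as far as the data allow. A logistic choice of the winner absorbs the remainder.

\example{Example 2(a) -- Separate markets} Let the units form disjoint groups of sizes $m_g$, and let $N(u)$ be the group of $u$. Then $V=\sum_gm_g^2/m^2$. The indicator of $\sim$ gives the upper bound. For the lower bound, let $a=b$ have one independent random sign per group. Groups of equal size $D$ therefore have $V=D/m$.

\example{Example 2(b) -- Word of mouth on an expander} Let $N(u)$ consist of $u$ and its neighbors in a $d$-regular graph with no cycles of length three or four. Suppose that all but one of the eigenvalues of the adjacency matrix $\mathsf A$ are at most $3\sqrt d$ in absolute value, as in non-bipartite Ramanujan graphs \cite{lps}. The indicator of $\sim$ is $\mathsf H=\mathsf A^2+\mathsf A-(d-1)I$, and $D=d^2+1$. For $m\ge2D$ we have
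\[
\frac{2(d+1)}{\pi m}\le V\le\frac{26d}m .
\]
For the upper bound take $E=(\mathsf H-\frac Dm\ones\ones^\top)/(1-\frac Dm)$, whose operator norm is at most $26d$. For the lower bound, put independent standard normal variables on the units and let $a_u=b_u$ be the sign of their sum over $N(u)$. Then $\E a_ub_v=\frac2\pi\arcsin\frac{|N(u)\cap N(v)|}{d+1}$, and $\sum_{u,v}|N(u)\cap N(v)|=m(d+1)^2$.

Compare this network with separate markets of size $d^2+1$. The two conflict graphs have the same degrees and the same largest eigenvalue, so the variance bound of \cite{kpdh} is the same for both. In the range of Theorem~\ref{thm:network}, their optimal distortions differ by a factor of order $d$.

\section{Conclusion}

In a fixed population, agents can manipulate a part of the variance that the experimenter cannot see. For two agents with bounded outcomes, this part sets the price of incentive compatibility. Without interference the price is given by a ruin probability, in the limit of small gaps. On sufficiently sparse networks it is given by the hidden variance, up to constants. We leave open the case of three or more agents, networks that violate condition \eqref{eq:size}, and networks that the experimenter does not know.

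\section*{Appendix}
\appendix

\section{Proofs}\label{app:proofs}

All lower bounds use the \emph{plain environment}. In it $\mathcal A_1=\mathcal A_2=[0,1]^m$, $y(\alpha)=\alpha$, and every unit with a mixed neighborhood has outcome zero. We write $W(y,y')$ for the winning probability of agent 1 in this environment.

We also use the reflection principle in the following form. If $f$ is odd and $z\ge0$ is an integer, then
\begin{equation}\label{eq:reflect}
\E f(z+S_M)=\E\big[f(z+S_M);\ z+S_j>0\text{ for all }0\le j\le M\big].
\end{equation}
Indeed, after a visit to zero the endpoint is symmetric and contributes nothing. The maximal form of Hoeffding's inequality, the bounded differences inequality and Gaussian concentration are standard; see \cite{blm}.

\subsection{Proof of Proposition~\ref{prop:exact}}

In a $0$-IC design, two actions with equal performance have equal winning probabilities. Applying this to both agents gives $W(y,y')=w(\chi(y),\chi(y'))$ for some function $w$.

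If $Z_1=1$ the data do not depend on $y'_1$, and if $Z_1=2$ they do not depend on $y_1$. So $W$ is the sum of a function that does not involve $y_1'$ and a function that does not involve $y_1$. Varying only these two coordinates gives
\[
w(a,b)+w(a',b')=w(a,b')+w(a',b)\qquad\text{whenever }|a-a'|,\,|b-b'|\le1/m.
\]
Adding these identities over a fine grid gives $w(a,b)=w(a,0)+w(0,b)-w(0,0)$. Hence $w(a,b)-w(b,a)=q(a)-q(b)$, where $q(a)=w(a,0)-w(0,a)$.

If the error is $e$, then $q(a+\Delta)-q(a)\ge1-2e$ for all $a\in[0,1-\Delta]$. Since $q(0)=0$ and $q\le1$, we get $\lfloor1/\Delta\rfloor(1-2e)\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $r=0$, then $\rho=1$ by recurrence. The design is a fair coin and both claims hold. So assume $r\ge1$, in which case $m\delta\ge r+1$.

\emph{Step 1: the shape of $h$.} Let $\mathcal C$ be the class of odd nondecreasing functions $\mathbb R\to[-1,1]$ that are linear on each interval $[j,j+1]$, $j\in\mathbb Z$, and concave on $[0,\infty)$. Put $\Pi_cf(t)=\frac12(f(t+c)+f(t-c))$. Every $f\in\mathcal C$ has three properties.
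\begin{enumerate}
\item[(i)] $\Pi_1f\in\mathcal C$. The second differences of $f$ are nonpositive at all integers $j\ge0$, and the second difference of $\Pi_1f$ at $j\ge1$ is the average of those at $j\pm1$. The other conditions are immediate.
\item[(ii)] For $t\ge0$, $\Pi_cf(t)$ is nonincreasing in $|c|$. This is because $f'$ is even and nonincreasing on $[0,\infty)$, and $|t-c|\le t+c$ for $c\ge0$.
\item[(iii)] The odd piecewise linear function with values $f(j+r)$ at the integers $j\ge1$ lies in $\mathcal C$. Its first increment is $f(1+r)\ge f(1+r)-f(r)\ge f(2+r)-f(1+r)$, and its later increments are increments of $f$.
\end{enumerate}
Let $h_0\in\mathcal C$ equal $1$ on $[1,\infty)$, and obtain $h_{K+1}$ by applying (iii) to $\Pi_1^mh_K$. By Eq.~\eqref{eq:reflect} and induction, $h_K(j)=1-\rho_K(m,j+r,r)$ for $j\ge1$. So $h_K\to h$ and $h\in\mathcal C$.

Let $g=\Pi_1^mh\in\mathcal C$. By Eq.~\eqref{eq:reflect}, $g(z)=1-\rho(m,z,r)$ for integers $z\ge0$. Therefore
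\begin{equation}\label{eq:hg}
h(t)\le g(t+r)\qquad\text{for all }t\ge0,
\end{equation}
since this holds at the integers and both sides are linear in between.

\emph{Step 2: a sandwich.} We claim that, for all $c_1,\dots,c_m\in[-1,1]$ and $t\ge0$,
\begin{equation}\label{eq:sandwich}
\max\{0,g(t-1)\}\le\E h\Big(t+\sum_u\sigma_uc_u\Big)\le h(t).
\end{equation}
The upper bound follows from (ii), because the sum is symmetric. For the lower bound put $f_k=\Pi_{c_k}\cdots\Pi_{c_1}h$ and $g_k=\Pi_1^kh$. Each $f_k$ is odd and nondecreasing, so it is nonnegative on $[0,\infty)$.

We show by induction that $f_k(t)\ge g_k(t-1)$ for $t\ge0$. The case $k=0$ is monotonicity of $h$. For $t\le1$ the right side is nonpositive. For $t\ge1$ we have $t\pm c_k\ge0$, so the induction hypothesis and (ii) give
\[
f_k(t)\ge\Pi_{c_k}g_{k-1}(t-1)\ge\Pi_1g_{k-1}(t-1)=g_k(t-1).
\]

\emph{Step 3: incentives and error.} Call $t=m(\chi(A_1)-\chi(A_2))$ the margin of a profile, and call $2P_1(\A)-1$ its advantage. By Eq.~\eqref{eq:T}, the advantage is the middle term of Eq.~\eqref{eq:sandwich}. Take two profiles with margins $t\ge t'+r+1$.

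If $t'\ge0$, then $g(t-1)\ge g(t'+r)\ge h(t')$ by Eq.~\eqref{eq:hg}. So Eq.~\eqref{eq:sandwich} shows that the first profile has at least the advantage of the second. If $t\le0$, the same conclusion follows by oddness. If $t'<0<t$, it follows from the signs of the two advantages. Since $m\delta\ge r+1$, the design is $\delta$-IC for both agents. The error bound is the left inequality in Eq.~\eqref{eq:sandwich}, together with symmetry. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take a $\delta$-IC design with error $e$ at gap $\Delta$. Before running it, permute the units at random and swap the names of the agents with probability $1/2$. This preserves incentive compatibility and does not increase the error, so we may assume that the design has both symmetries.

For $y,y'\in\{0,1\}^m$ the advantage $2W(y,y')-1$ then depends only on
\[
t=\sum_u(y_u-y_u'),\qquad s=\sum_u(y_u+y_u'),\qquad \ell=\sum_uy_uy_u'.
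\]
Call it $H(t,s,\ell)$, and put $G(t,s)=H(t,s,0)$. The function $G$ is defined for integers $|t|\le s\le m$ of equal parity, and it is odd in $t$.

\emph{Step 1: incentives.} Whenever both sides are defined,
\begin{equation}\label{eq:ic}
G(t-r,s-r)\le H(t,s,\ell).
\end{equation}
To see this, keep $y'$ fixed and replace $y$ by a vector with $r$ fewer ones, all outside the support of $y'$. This lowers the performance of agent 1 by $r/m\ge\delta$.

\emph{Step 2: indistinguishability.} Let $t$ and $s$ have equal parity, with $M+|t|\le s\le m$. Then
\begin{equation}\label{eq:same}
\E\,H\big(t,\ s+S_M,\ \tfrac12(M+S_M)\big)=\E\,G(t+S_M,\ s).
\end{equation}
To see this, give $(s-M+t)/2$ units the pair $(y_u,y_u')=(1,0)$, give $(s-M-t)/2$ units the pair $(0,1)$, and give $m-s$ units the pair $(0,0)$. Draw independent fair bits $b_u$ for the remaining $M$ units. Giving them the pairs $(b_u,b_u)$ yields the left side, and giving them $(b_u,1-b_u)$ yields the right side. Under every assignment, these $M$ units show independent fair bits in both cases. So the data have the same law.

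\emph{Step 3: one round.} We let the total $s$ perform a random walk, which absorbs the randomness on the left of Eq.~\eqref{eq:same}. Choose an integer $s_0$ within distance $1$ of $m-L/2$, with the parity of $x+(K-1)r$. Let $s_{j+1}=s_j+S^{(j)}-r$, where the $S^{(j)}$ are independent copies of $S_M$. Since $M$ is even, the parity of $s_j$ is not random, and $s_{K-1}$ has the parity of $x$.

Let $\Omega_j$ be the event that $s_0,\dots,s_j$ all lie in $[M+L,m]=[m-L,m]$. Since $x\ge1$, we have $L\ge4$, so $\Omega_0$ is certain. Let $p_j=\Pr(\Omega_j\setminus\Omega_{j+1})$. For arguments with the parity of $s_j$, define
\[
u_j(t)=\E[G(t,s_j);\Omega_j]\quad(|t|\le M+L),\qquad v_j(z)=\E\,u_j(z+S_M)\quad(1\le z\le L),
\]
and put $v_j(z)=1$ for $z>L$. Each $u_j$ is odd and bounded by $1$. For $1\le z\le L$, Eq.~\eqref{eq:same} gives
\begin{equation}\label{eq:v}
v_j(z)=\E\big[H\big(z,\ s_j+S^{(j)},\ \tfrac12(M+S^{(j)})\big);\ \Omega_j\big].
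\end{equation}

Let $t\ge1$ have the parity of $s_{j+1}$, with $t+r\le L$. On $\Omega_{j+1}$, Eq.~\eqref{eq:ic} bounds $G(t,s_{j+1})$ by the integrand of Eq.~\eqref{eq:v} at $z=t+r$. Since $|H|\le1$, it follows that $u_{j+1}(t)\le v_j(t+r)+p_j$. This inequality is trivial when $t+r>L$. Now Eq.~\eqref{eq:reflect} gives, for $1\le z\le L$,
\begin{equation}\label{eq:rec}
v_{j+1}(z)\le\E\big[v_j(z+S_M+r);\ z+S_n>0\text{ for all }n\le M\big]+p_j.
\end{equation}
It also gives $v_0(z)\le\Pr(z+S_n>0\text{ for all }n\le M)$ for such $z$.

\emph{Step 4: $K$ rounds.} Let $p=1-\Pr(\Omega_{K-1})=\sum_{j<K-1}p_j$. Let $p'$ be the probability that the gambler begins one of the first $K$ rounds with a fortune above $L$. Iterating Eq.~\eqref{eq:rec} gives
\[
v_{K-1}(x)\le1-\rho_K(M,x,r)+p'+p.
\]
On the other hand, $H(x,\cdot,\cdot)\ge1-2e$ because $x\ge m\Delta$. So Eq.~\eqref{eq:v} gives $v_{K-1}(x)\ge(1-2e)(1-p)\ge1-2e-p$. Hence $e\ge\frac12\rho_K-p-p'/2$.

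Since $1+(K-1)r\le x+(K-1)r\le L/4$, each of the events defining $p$ and $p'$ requires a simple random walk to move by at least $L/4$ within $KM$ steps. By the maximal Hoeffding inequality, both probabilities are at most $2\exp(-L^2/(32Km))$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

Put $\mu=\Delta\sqrt m$ and $\beta=\delta\sqrt m$. We start with three elementary bounds. Comparing $\lfloor t\rfloor$ with $t$ and $t-1$, and using the ruin probability of Brownian motion with drift, gives
\begin{equation}\label{eq:Rb}
e^{-2\mu\beta}\le2R(\mu,\beta)\le e^{-2\beta(\mu-\beta)}.
\end{equation}
For the gambler with $M=m$, ruin at bet $j$ implies $-S_j\ge x-r+jr/m$. The maximal inequality for the supermartingale $\exp(-\theta S_j-j\theta^2/2)$, with $\theta=2r/m$, gives
\begin{equation}\label{eq:lund}
\rho(m,x,r)\le e^{-2r(x-r)/m}.
\end{equation}
Finally, the maximal Hoeffding inequality gives
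\begin{equation}\label{eq:round}
\Pr(\text{ruin in round }k)\le\exp\Big(-\frac{(x+(k-1)r)^2}{2km}\Big).
\end{equation}
Likewise, Brownian ruin during $[k-1,k)$ has probability at most $e^{-I_k}$, where $I_k=(\mu+(k-1)\beta)^2/(2k)$.

For the upper bound on $e_m$ we use Theorem~\ref{thm:upper}. For the lower bound we use Theorem~\ref{thm:lower} with $x=\lceil m\Delta\rceil$ and $r=\lceil m\delta\rceil$. We take $M$ to be the largest even integer at most $(1-\eta)m$, where $\eta=\max\{\Delta,1/m\}^{1/4}\to0$. In both bounds the fortune is $m\Delta+O(1)$, the bonus is $m\delta+O(1)$, and a round has $(1+o(1))m$ bets.

Note that $L\ge\eta m/2$ and $x\le2\eta^4m$. Each choice of $K$ below has $(K-1)r=O(x)$, so the hypothesis of Theorem~\ref{thm:lower} holds for large $m$. In Cases 1--3 we also have $Km=O(m+x^2)=o(L^2)$, so its remainder term tends to zero. By passing to subsequences, we may assume that $\mu$, $\beta$, $\mu\beta$ and $\beta/\mu$ all converge in $[0,\infty]$.

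\emph{Case 1: $\mu\to0$.} Take $K=1$. By reflection and the central limit theorem, $\rho_1\to1$ and $2R\to1$. So $e_m$ and $R$ both tend to $1/2$.

\emph{Case 2: $\mu$ has a finite positive limit.} If $\beta\to\infty$, then Eq.~\eqref{eq:round} and its Brownian version show that ruin after the first round has vanishing probability. Taking $K=1$, we find that $e_m$ and $R$ both tend to $\Phi(-\lim\mu)$.

If $\beta$ has a finite limit, fix $K$. By Donsker's theorem, $\rho_K$ has the same limit as the probability of Brownian ruin before time $K$. Here we use that the minimum of $B$ on each $[k-1,k]$ has no atoms. Now let $K\to\infty$. If $\lim\beta>0$, ruin after round $K$ is uniformly negligible by Eq.~\eqref{eq:round} and its Brownian version. If $\lim\beta=0$, the limit of $\rho_K$ tends to $1$. In both cases $e_m$ and $R$ have the same positive limit.

\emph{Case 3: $\mu\to\infty$ and $\mu\beta\to c<\infty$.} Then $\beta\to0$, $r/x\to0$ and $rx/m\to c$. By Eq.~\eqref{eq:Rb}, $2R\to e^{-2c}$, and by Eq.~\eqref{eq:lund}, $\limsup2e_m\le e^{-2c}$.

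For the lower bound fix $\theta>0$ and take $K=\lceil\theta x^2/M\rceil$. Divide the fortune by $x$ and the number of bets by $x^2$. By Donsker's theorem the rescaled fortune converges to $1+B_t+ct$. So $\rho_K$ tends to the probability that this process reaches zero by time $\theta$. That probability tends to $e^{-2c}$ as $\theta\to\infty$.

In Cases 1--3 the common limit of $e_m$ and $R$ lies in $(0,1/2]$, so $\log e_m/\log R\to1$.

\emph{Case 4: $\mu\to\infty$ and $\mu\beta\to\infty$.} Then $m\Delta$ and $m\delta$ both tend to infinity, so rounding changes them by factors $1+o(1)$. Let $I=\min_kI_k$, attained at $k=K$. Since $I_1=\mu^2/2$ and $I_k\ge\mu\beta$ for $k\ge2$, we have $I\to\infty$. The function $k\mapsto I_k$ increases for $k\ge\max\{1,\mu/\beta-1\}$. Hence $(K-1)\beta\le\mu$ and $I\le2\mu^2/K$.

We have $x+(K-1)r=o(KM)$. So the moderate deviation estimate for the binomial distribution gives
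\[
\rho_K\ge\Pr\big(S_{KM}\le-x-(K-1)r\big)=e^{-(1+o(1))I}.
\]
The remainder in Theorem~\ref{thm:lower} is negligible in comparison, because
\[
\frac{L^2}{32Km}\ge\frac{\eta^2m}{128K}\ge\frac{\eta^2}{256\Delta^2}\,I
\]
and $\eta/\Delta\to\infty$. Thus $e_m\ge e^{-(1+o(1))I}$. The Gaussian tail of $B_K$ gives the same lower bound for $R$.

For the upper bounds, first suppose $\beta/\mu\to0$. Taking $k=\lceil\mu/\beta\rceil$ shows that $I\le2\mu\beta$. So Eqs.~\eqref{eq:Rb} and \eqref{eq:lund} bound both $R$ and $e_m$ by $e^{-(1-o(1))I}$.

Otherwise $\min\{\mu,\beta\}\to\infty$. By Eq.~\eqref{eq:round} and its Brownian version, both $R$ and $e_m$ are at most $\sum_ke^{-(1-o(1))I_k}$, with the $o(1)$ uniform in $k$. Since $I_k\ge k\min\{\mu,\beta\}^2/2$, we have $\sum_ke^{-\theta I_k}\to0$ for every fixed $\theta>0$. So the sum is at most $e^{-(1-\theta-o(1))I}$ for each $\theta\in(0,1)$. Thus $-\log e_m\sim I\sim-\log R$, and the theorem is proved.

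Part (a) of the corollary follows from Eq.~\eqref{eq:Rb}, since $\beta^2=o(\mu\beta)$. The limit in part (b) is the limit of $I/\mu^2$ in Case 4. Taking $\delta=2$ in that case gives the unconstrained value $1/2$. Finally, $(1+(k-1)\kappa)^2\ge k$ holds for all $k\ge2$ exactly when $\kappa\ge\max_{k\ge2}1/(\sqrt k+1)=\sqrt2-1$. \qed

\subsection{Proof of Theorem~\ref{thm:network}: upper bound}

Put $\lambda=\log(2/\varepsilon)/\Delta$, $\nu=D^2/\sqrt m$ and $\Lambda=80D^3/m$. By condition \eqref{eq:size} and $1/m\le V\le D/m$, the quantities
\[
\lambda\nu,\qquad\lambda\nu^3/V,\qquad\lambda^2\Lambda,\qquad\lambda^2V
\]
are all smaller than any prescribed absolute constant once $C$ is large enough.

\emph{Step 1: assignment.} We use a simple variant of the conflict graph design \cite{kpdh}. An \emph{exposure} is a pair $e=(u,i)$, and $y_e=y_u(A_i)$. Exposures $(u,1)$ and $(v,2)$ \emph{conflict} if $u\sim v$. Let $\partial e$ be the set of exposures that conflict with $e$, so $|\partial e|\le D$.

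Request each exposure independently with probability $p=1/(2D)$. Grant $e$ if it is requested and no member of $\partial e$ is requested. If $(u,i)$ is granted, assign all of $N(u)$ to agent $i$. These instructions are consistent. Assign the remaining units to agent 1.

Exposure $e$ is granted with probability $\pi_e=p(1-p)^{|\partial e|}\ge1/(4D)$. Let $w_e$ be the indicator of this event divided by $\pi_e$. By Assumption~\ref{as:nbhd}, $\hat y_e=w_ey_e\in[0,4D]$ is observed. The statistic
\[
\hat\tau=\frac1m\sum_u(\hat y_{u1}-\hat y_{u2})
\]
has mean $\tau=\chi(A_1)-\chi(A_2)$.

\emph{Step 2: variance stabilization.} Let $q_{ef}=\E w_ew_f$. If $e$ and $f$ conflict, then $q_{ef}=0$. If they belong to different agents and do not conflict, then $w_e$ and $w_f$ depend on disjoint sets of requests, so $q_{ef}=1$. For distinct exposures of the same agent, $q_{ef}=(1-p)^{-|\partial e\cap\partial f|}$, and so $0\le1-1/q_{ef}\le p|\partial e\cap\partial f|$. Also $q_{ee}=1/\pi_e$.

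Write $\sum^*$ for a sum over ordered pairs of exposures of the same agent, including $e=f$. Then $\sum^*(1-1/q_{ef})\le2m(1+pD^2)\le3mD$. Let $E$ attain the minimum in the definition of $V$, and set
\[
\hat v=\frac1{m^2}\Big[{\sum}^{*}(1-1/q_{ef})\,\hat y_e\hat y_f-2\sum_{u,v}E_{uv}\,\hat y_{u1}\hat y_{v2}\Big].
\]
We always have $|\hat v|\le16D^2(3D/m+2V)\le\Lambda$. Moreover,
\begin{align*}
m^2\,\Var(\hat\tau)&={\sum}^{*}(q_{ef}-1)y_ey_f+2\sum_{u\sim v}y_{u1}y_{v2},\\
m^2\,\E\hat v&={\sum}^{*}(q_{ef}-1)y_ey_f-2\sum_{u\not\sim v}E_{uv}y_{u1}y_{v2}.
\end{align*}
The difference is $2\sum_{u,v}E_{uv}y_{u1}y_{v2}$, so $|\Var(\hat\tau)-\E\hat v|\le2V$.

Let $\xi$ be an independent fair sign, and let $F(z)=1/(1+e^{-z})$. The design lets agent 1 win with probability
\[
F\Big(\lambda\big(\hat\tau+\xi\sqrt{\Lambda-\hat v}\big)\Big).
\]
Put $X=\hat\tau-\tau+\xi\sqrt{\Lambda-\hat v}$. Then $\E X=0$ and $|\E X^2-\Lambda|\le2V$.

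Changing one of the $2m$ requests changes $\hat\tau$ by at most $8D^2/m$. So the bounded differences inequality gives $\Pr(|\hat\tau-\tau|>t)\le2e^{-t^2/(64\nu^2)}$. Since $\sqrt{2\Lambda}\le13\nu$ and $\lambda\nu\le1$, it follows that $\E[|X|^3e^{\lambda|X|}]=O(\nu^3)$, with an absolute constant.

\emph{Step 3: incentives and error.} The logistic function satisfies $|F''|\le F'$, $|F'''|\le F'$ and $F'(z+z')\le e^{|z'|}F'(z)$. Expand $P_1(\A)=\E F(\lambda\tau+\lambda X)$ to second order. The remainder is $O(\lambda^3\nu^3)F'(\lambda\tau)$, which is at most $\lambda^2VF'(\lambda\tau)$ in absolute value. Therefore $J_-(\tau)\le P_1(\A)\le J_+(\tau)$ in every environment, where
\[
J_\pm(\tau)=F(\lambda\tau)+\tfrac12\lambda^2\Lambda F''(\lambda\tau)\pm2\lambda^2VF'(\lambda\tau).
\]
We may assume $\frac12\lambda^2\Lambda+2\lambda^2V\le\frac12$, so that $J'_\pm(\tau)\ge\frac12\lambda F'(\lambda\tau)$. Let $\delta=16\lambda V$. We may also assume $\lambda\delta\le1/2$. Then
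\[
J_-(\tau+\delta)-J_-(\tau)\ge\tfrac12\lambda\delta\,e^{-1/2}F'(\lambda\tau)\ge4\lambda^2VF'(\lambda\tau)=J_+(\tau)-J_-(\tau).
\]
So $J_-(\tau')\ge J_+(\tau)$ whenever $\tau'\ge\tau+\delta$, and the design is $\delta$-IC for both agents.

If $\tau\le-\Delta$, then $P_1(\A)\le J_+(-\Delta)\le2e^{-\lambda\Delta}=\varepsilon$. The case $\tau\ge\Delta$ follows from $1-J_-(\tau)=J_+(-\tau)$. \qed

\subsection{Proof of Theorem~\ref{thm:network}: lower bound}

We first construct two random populations that no assignment can tell apart. The sine transformation in the proof is Krivine's \cite{krivine}.

\begin{lemma}\label{lem:signs}
There are random vectors $\xi,\xi'\in\{-1,1\}^m$ with mean zero and the following properties. Write $X_1=\frac1{4m}\sum_u\xi_u$ and $X_2=\frac1{4m}\sum_u\xi'_u$.
\begin{enumerate}
\item[(i)] If $u\not\sim v$ for all $u\in S$ and $v\in S'$, then $(\xi_S,\xi'_{S'})$ and $(\xi_S,-\xi'_{S'})$ have the same law.
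\item[(ii)] $\E X_1X_2=\gamma$, where $\gamma=V/(40\pi)$.
\item[(iii)] $\E e^{\theta X_i}\le e^{\theta^2D^2/(2m)}$ for all real $\theta$ and $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unit ball of the norm dual to $\|\cdot\|$ is $\mathcal K=\mathrm{conv}\{ab^\top:a,b\in\{-1,1\}^m\}$. The number $m^2V$ is the distance from the all-ones matrix to the subspace of matrices that vanish on all pairs $u\sim v$. By duality, there is $\Gamma\in\mathcal K$ with $\Gamma_{uv}=0$ for $u\not\sim v$ and $\sum_{u,v}\Gamma_{uv}=m^2V$.

Put $Q_{uv}=\sin(\Gamma_{uv}/5)$. Each row and column of $Q$ has at most $D$ nonzero entries, so its operator norm is at most $D/5$. The compact convex set $\mathcal K$ is closed under negation and entrywise products. The sine series therefore shows that $Q\in\sinh(1/5)\,\mathcal K$, so $Q=\sinh(1/5)\,\E ab^\top$ for some random sign vectors $a,b$. Put $\Sigma_1=\sinh(1/5)\,\E aa^\top$ and $\Sigma_2=\sinh(1/5)\,\E bb^\top$. Then
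\[
\begin{pmatrix}\Sigma_1&Q\\Q^\top&\Sigma_2\end{pmatrix}\succeq0,
\]
and all its diagonal entries are less than $1/4$.

We now replace the diagonal blocks by blocks of small operator norm. Let
\[
\tilde\Sigma_1=Q(\Sigma_2+I/4)^{-1}Q^\top+I/4,\qquad\tilde\Sigma_2=Q^\top\tilde\Sigma_1^{-1}Q.
\]
Taking a Schur complement gives $\tilde\Sigma_1\preceq\Sigma_1+I/4$. The block matrix with diagonal blocks $\tilde\Sigma_1$ and $\Sigma_2+I/4$ and off-diagonal block $Q$ is positive semidefinite. So a second Schur complement gives $\tilde\Sigma_2\preceq\Sigma_2+I/4$. Both new blocks thus have diagonal entries at most $1/2$. By their definitions, both have operator norm at most $4(D/5)^2+1/4\le D^2$.

The block matrix with diagonal blocks $\tilde\Sigma_1,\tilde\Sigma_2$ and off-diagonal block $Q$ is positive semidefinite. Let $(g,g')$ be a centered Gaussian vector with this covariance. Add independent centered Gaussian noise to each coordinate to bring its variance to $1$. Let $(\xi,\xi')$ be the signs of the result.

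In (i), $Q$ vanishes on $S\times S'$. So $\xi_S$ and $\xi'_{S'}$ are independent, and $\xi'_{S'}$ is symmetric. For (ii), use $\E\xi_u\xi'_v=\frac2\pi\arcsin Q_{uv}=\frac2{5\pi}\Gamma_{uv}$.

For (iii), the $\xi_u$ are independent given $g$. By Hoeffding's lemma, $X_1-\E[X_1\mid g]$ is conditionally sub-Gaussian with variance parameter $1/(16m)$. The added noise has variance at least $1/2$, so $\E[\xi_u\mid g]$ is a $2$-Lipschitz function of $g_u$. Hence $\E[X_1\mid g]$ is a $1/(2\sqrt m)$-Lipschitz function of $g$. By Gaussian concentration it is sub-Gaussian with variance parameter $D^2/(4m)$. The two parameters add up to less than $D^2/m$. The argument for $X_2$ is the same.
\end{proof}

Now put $\lambda=\log(1/\varepsilon)/(4\Delta)$, $\nu=D/\sqrt m$ and $\delta=\gamma\lambda/40$. This $\delta$ is the claimed lower bound. A design with smaller distortion is also $\delta$-IC, so it suffices to rule out a $\delta$-IC design with error at most $\varepsilon$. Suppose that one exists.

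We take $\varepsilon_0\le1/e$, so that $\lambda\ge32$. By condition \eqref{eq:size} with $C$ large, we have $\lambda\nu\le1$ and $\delta\le\nu\le1/8$, and $\lambda\nu^3/\gamma$ is smaller than any prescribed absolute constant. All implied constants below are absolute.

\emph{Step 1: an inequality in two variables.} In the plain environment put $f(a)=W(a_1\ones,a_2\ones)$ for $a\in[0,1]^2$, and $f=0$ elsewhere. Apply incentive compatibility first to one agent and then to the other. For performances in $[\delta,1-\delta]$, this gives
\[
f\big(\chi(y)-\delta,\ \chi(y')+\delta\big)\le W(y,y')\le f\big(\chi(y)+\delta,\ \chi(y')-\delta\big).
\]
For $a\in[3/8,5/8]^2$, let $y=a_1\ones+\xi/4$ and $y'=a_2\ones\pm\xi'/4$. Fix an assignment. Let $S$ and $S'$ be the sets of units whose whole neighborhood goes to agent 1 and to agent 2, respectively. The data are a function of $(y_S,y'_{S'})$, and Lemma~\ref{lem:signs}(i) applies to these sets. So $\E W(y,y')$ is the same for both signs. It follows that
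\begin{equation}\label{eq:two}
\E f(a+U')\le\E f(a+U),\qquad U=(X_1+\delta,\ X_2-\delta),\quad U'=(X_1-\delta,\ -X_2+\delta).
\end{equation}

\emph{Step 2: a test function.} Use the coordinates $t=a_1-a_2$ and $s=a_1+a_2-1$, and let $\mathcal B=\{|t|,|s|\le1/16\}$. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $\mathcal B$ and vanishes outside $\{|t|,|s|\le1/8\}$. Put
\[
\omega_0=\sech\big(\lambda(t+\Delta)+2\big)\,\sech(\lambda s/2),\qquad\omega=\zeta\omega_0.
\]
The function $\omega$ is nonnegative and supported in $[3/8,5/8]^2$. Integrating Eq.~\eqref{eq:two} against it gives
\begin{equation}\label{eq:int}
\int f\,\Psi\le0,\qquad\text{where }\Psi(a)=\E\,\omega(a-U')-\E\,\omega(a-U).
\end{equation}

The derivatives of $\omega$ of order $k\le3$ are $O(\lambda^k)\omega_0$, and $\omega_0(a+z)\le e^{3\lambda|z|}\omega_0(a)$. Expand both terms of $\Psi$ to second order. By Lemma~\ref{lem:signs}(iii), together with $\lambda\nu\le1$ and $\delta\le\nu$, the remainder is $O(\lambda^3\nu^3)\omega_0$. The moments satisfy
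\[
\E(U-U')=(2\delta,-2\delta),\qquad\E U_i^2=\E (U_i')^2,\qquad\E U_1U_2-\E U_1'U_2'=2\gamma.
\]
Also $\partial_{a_1}-\partial_{a_2}=2\partial_t$ and $-\partial_{a_1}\partial_{a_2}=\partial_t^2-\partial_s^2$. Therefore
\[
\big|\Psi-4\delta\,\omega_t-2\gamma(\omega_{tt}-\omega_{ss})\big|\le0.1\,\gamma\lambda^2\omega_0.
\]
In particular $|\Psi|=O(\gamma\lambda^2)\omega_0$ everywhere.

Recall that $\sech''=(1-2\sech^2)\sech$. On $\mathcal B\cap\{t\ge-\Delta\}$ we have $\omega=\omega_0$, and the argument of the first factor of $\omega_0$ is at least $2$. So on this set
\[
\omega_{tt}\ge0.85\,\lambda^2\omega_0,\qquad\omega_{ss}\le0.25\,\lambda^2\omega_0,\qquad4\delta|\omega_t|\le0.1\,\gamma\lambda^2\omega_0,
\]
and hence $\Psi\ge\gamma\lambda^2\omega_0$.

\emph{Step 3: the contradiction.} The error bound gives $f\le\varepsilon$ on $\mathcal B\cap\{t\le-\Delta\}$ and $f\ge1/2$ on $\mathcal B\cap\{t\ge\Delta\}$. Everywhere $0\le f\le1$. So Eq.~\eqref{eq:int} implies
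\[
\int_{\mathcal B\cap\{t\ge\Delta\}}\omega_0=O\Big(\varepsilon\int\omega_0+\int_{\mathcal B^c}\omega_0\Big).
\]
The rectangle $\Delta\le t\le\Delta+1/\lambda$, $|s|\le1/\lambda$ lies in $\mathcal B$. So the left side is at least a positive constant times $\lambda^{-2}e^{-2\lambda\Delta}=\lambda^{-2}\sqrt\varepsilon$.

On the right side, $\int\omega_0=O(\lambda^{-2})$ and $\int_{\mathcal B^c}\omega_0=O(\lambda^{-2}e^{-\lambda/32})$. Since $\Delta\le1/128$, we have $e^{-\lambda/32}\le\varepsilon$. Thus $\sqrt\varepsilon=O(\varepsilon)$, which is false if $\varepsilon_0$ is a small enough absolute constant. \qed

\section{Discussion}

\emph{Small gains.} One might suspect that the lower bounds come from ruling out deviations whose gain is negligible. Suppose that each incentive constraint may fail by an additive $\theta$ in winning probability. Then Eq.~\eqref{eq:ic} loses $2\theta$, and the bound of Theorem~\ref{thm:lower} loses $(K-1)\theta$. When $\Delta\sqrt m$ and $\delta\sqrt m$ have finite positive limits, the proof fixes $K$ before letting $m\to\infty$. In that regime, allowing any $\theta=o(1)$ leaves the limiting optimal error unchanged.

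\emph{Sequential designs.} The lower bounds also hold if units are assigned one at a time, irrevocably, and the outcome of $u$ is seen once all of $N(u)$ has been assigned. The probability of a transcript is then a product of two factors. The first consists of the design's own choice probabilities and depends only on the transcript. The second is the probability of the observed outcomes under the final assignment. So the additivity in Proposition~\ref{prop:exact} and Eqs.~\eqref{eq:same} and \eqref{eq:two} are unaffected.

\emph{The role of the fixed population.} If each agent's outcomes are independent draws from one distribution on $[0,1]$, they can be rounded to random bits, as in \cite{schlag}. The law of the data then depends only on the two means, and exact incentive compatibility is easy. Proposition~\ref{prop:exact} shows that such positive results rely on the sampling model. Our lower bounds apply to any model that contains the plain environment. Our upper bounds are proved for fixed potential outcomes, and we make no claim about agents who can also choose the joint law of random outcomes.

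\end{document}
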